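# Data Augmentation Forces Group Convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Misof, Kessel and Gerken showed that an infinitely wide network trained with data augmentation has the same mean prediction as a group convolutional network. That network carries the regular representation and needs $|G|$ neurons per channel, although far smaller equivariant architectures are often universal. We prove that they cannot take its place. For every finite group, a non-degenerate equivariant network of any depth, with any piecewise smooth activations, shares the dynamics of an augmented ReLU MLP only if it contains the regular representation. Otherwise there is a task which data augmentation fits in time $O(\varepsilon^{-1})$, while the equivariant network needs time $\Omega(\varepsilon^{-3/2})$. The exponent $3/2$ is optimal. The obstruction extends to augmented CNNs and to compact Lie groups. For ReLU networks with standard weight sharing and at least two input channels, we determine all architectures that reproduce an augmented MLP. They are exactly the group convolutional networks of the same depth with global lifting filters.

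## 1 Introduction

A symmetry can be built into an architecture or taught by data augmentation. Misof, Kessel and Gerken [1] compared the two approaches using the neural tangent kernel (NTK) [2]. They proved that an infinite ensemble of infinitely wide MLPs trained with full augmentation has the same mean as an ensemble of group convolutional neural networks (GCNNs) [3] trained without it. The equality holds for all inputs and all training times, and there is an analogous result for augmented CNNs.

The GCNN in this equivalence is expensive, because each hidden channel is a function on the whole group. For sets of $n$ elements this means $n!$ neurons per channel, whereas DeepSets [4] is universal with $n$. Tensor networks of low order [5] and spherical CNNs with feature maps on $S^2$ [6] avoid the regular representation in the same way. The authors of [1] interpret their theorem as giving group convolutions a distinguished role, but they prove only that a GCNN suffices. It remains to ask whether a smaller architecture could have the same dynamics, perhaps with more layers, other activations or tuned learning rates.

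We show that it cannot. Since the smaller architectures may be universal, the reason is not expressivity. Instead, we examine the NTK near a constant input. There, its leading non-constant part is determined by the linear responses of the neurons whose activation has a kink. A neuron fixed by a group element $h$ has no linear response to any perturbation of the form $\varphi-h\varphi$, however deep in the network it sits. One can therefore design labels to which all such neurons are blind at once.

The paper makes the following contributions.

- We prove that the $|G|$ neurons per channel used in [1] are necessary, for every finite group. Without the regular representation, the prediction can still be arbitrarily close to zero at a time when data augmentation has fitted the labels.
- We quantify the slowdown by the exponent $3/2$ and show that DeepSets attains it.
- We extend the obstruction to compact Lie groups. In particular, feature maps on the sphere cannot reproduce $\mathrm{SO}(3)$ augmentation.
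- We classify the weight-sharing ReLU networks that reproduce an augmented MLP. The assumption of [1] on the hidden filter supports can be dropped. The depth, the hidden representations and the global lifting filter are all forced.

## 2 Related Work

**Augmentation and equivariance.** Li et al. [7] related data augmentation to kernel averaging, and Gerken and Kessel [8] showed that augmented ensembles are equivariant throughout training. The averaged kernel was identified with the NTK of a deep GCNN in [1]. For linear networks, equivalences between augmentation and equivariant architectures appear in [9, 10]. We know of no earlier converse for nonlinear networks. Tahmasebi and Weber [11] bound the number of group elements needed to enforce exact symmetry by averaging. Our networks are already exactly invariant, and the lower bound concerns their dynamics.

**Expressivity.** One regular hidden layer suffices for universality [12], and universality for the alternating group requires tensors of high order [13]. Pacini et al. [14] characterize the functions approximated by *shallow* invariant networks through the differential operators that annihilate them. Our labels are built from annihilators of this kind, a classical tool for ridge functions. Depth can remove their obstruction to expressivity, as it does for DeepSets. We show that it does not remove the obstruction to the dynamics.

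**Regularity of feature maps.** Cahill, Iverson and Mixon [15] used the degeneracy of the derivative of an invariant map at a symmetric point to rule out bilipschitz invariants. Davidson and Dym [16] proved that sum-pooled random ReLU features have lower Hölder exponent $3/2$, and the proof of Theorem 4 adapts their computation. Both works concern distances between forward features. The $1/2$-Hölder behavior of ReLU tangent features is due to Bietti and Mairal [17], and Bietti and Bach [18] used the singularity of the NTK to compare deep and shallow MLPs. Lemma 10 is a standard eigenvalue bound, cf. [19, 20].

## 3 Background

This section fixes the class of architectures and recalls the result of [1].

**Equivariant networks.** Let a nontrivial finite group $G$ act faithfully on a finite set $X$. Inputs are maps $f:X\to\mathbb R^d$, with $(gf)(x)=f(g^{-1}x)$. We write $f_0$ for the constant input with value $e_1$.

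A network has finite $G$-sets $Y_0=X,Y_1,\dots,Y_{L+1}$, where $Y_{L+1}$ is a point. We call their elements *sites*. Each site carries a vector of channels, so $|Y_\ell|$ is the number of neurons per channel. An orbit of sites with trivial stabilizers is a copy of $G$ and is called *regular*.

A linear layer maps features $(\mathcal N_z)_{z\in Y_{\ell-1}}$ with $n_{\ell-1}$ channels to the preactivations

$$\frac1{\sqrt{n_{\ell-1}}}\sum_a\sum_{z}B^a_{yz}\,W_a\,\mathcal N_z+b_y,\qquad y\in Y_\ell. \tag{1}$$

The finitely many fixed real matrices $B^a$ satisfy $B^a_{gy,gz}=B^a_{yz}$. They encode weight sharing, pooling and initialization scales. The $W_a$ are independent standard Gaussian matrices, trained with learning rates $\eta_a\ge0$. Each orbit may have an independent centered Gaussian bias.

Each hidden site applies an activation $\sigma_y$, which is the same along an orbit. Activations are continuous and piecewise $C^2$, with finitely many pieces and polynomially bounded second derivative. A site is *kinked* if $\sigma_y'$ has a jump. The network is *non-degenerate* if every kinked site has positive preactivation variance at $f_0$. This is automatic if the kinked sites have biases. It also holds for the bias-free ReLU networks of Section 5.

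**Kernels.** As in [1], the infinite-width limit is described by recursions for the Gaussian process kernel $K$ and the NTK $\Theta$; see [21] for general architectures. We take these recursions as the definition. They start from $K_{xx'}(f,f')=\langle f(x),f'(x')\rangle$ and $\Theta=0$. A linear layer acts by

$$K^+=\sum_aB^aK B^{a\top}+C,\qquad \Theta^+=\sum_aB^a(\eta_aK+\Theta)B^{a\top}+C', \tag{2}$$

where the constant, entrywise nonnegative matrices $C,C'$ come from the biases. An activation acts by

$$K^+_{yy'}=\mathbb E[\sigma_y(U)\sigma_{y'}(U')],\qquad \Theta^+_{yy'}=\dot K_{yy'}\Theta_{yy'},\qquad \dot K_{yy'}=\mathbb E[\sigma'_y(U)\sigma'_{y'}(U')]. \tag{3}$$

Here $(U,U')$ is centered Gaussian, with variances $K_{yy}(f,f)$ and $K_{y'y'}(f',f')$ and covariance $K_{yy'}(f,f')$. From now on, $\Theta$ without indices is the NTK of the output.

Under gradient flow on the squared loss with labels $\tau$, the ensemble mean satisfies

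$$\partial_t\mu_t(f)=-\mathbb E_{f'}\big[\Theta(f,f')(\mu_t(f')-\tau(f'))\big],\qquad\mu_0=0, \tag{4}$$

where $f'$ follows the training distribution. Let $T$ be the integral operator of $\Theta$ on $L^2$ of this distribution. Then $\mu_t=(1-e^{-tT})\tau$ on the training inputs. Since $(1-e^{-s})^2\le s$ for $s\geq0$,

$$\|\mu_t-\tau\|^2\le e^{-2t\lambda_{\min}(T)}\|\tau\|^2,\qquad \|\mu_t\|^2\le t\,\langle\tau,T\tau\rangle. \tag{5}$$

**Data augmentation.** The *reference GCNN* is the ReLU network of [1]. It has $Y_1=\dots=Y_L=G$ with $L\geq1$, no biases and unit learning rates. Its layers are:

- a lifting layer $B^x_{g,x'}=|P|^{-1/2}\,\mathbb 1[x'=gx]$, indexed by $x$ in a filter support $P\subseteq X$;
- group convolutions $B^h_{g,g'}=|Q_\ell|^{-1/2}\,\mathbb 1[g'=gh]$, indexed by $h$ in a support $Q_\ell\subseteq G$;
- an output layer whose single matrix $B$ averages over $G$.

We assume that $|P|\ge2$ and that only the identity fixes $P$ pointwise.

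For $P=X$ and $Q_\ell=G$, it is shown in [1, Section 5] that

$$\Theta^{\rm GC}(f,f')=\frac1{|G|}\sum_{g\in G}\Theta^{\rm FC}(f,gf'), \tag{6}$$

where $\Theta^{\rm FC}$ belongs to the bias-free ReLU MLP with $L$ hidden layers. Consequently, the mean of the GCNN equals the mean of this MLP trained with full augmentation. Similarly, for $G=C_4\ltimes\mathbb Z_q^2$ acting on a periodic grid with $q\ge 3$ and $3\times3$ filters, it equals the mean of a globally pooled CNN trained with rotation augmentation. We therefore write $\mu^{\rm aug}_t$ for the mean of the reference GCNN.

A network *reproduces data augmentation* if, for some $\lambda>0$, it satisfies $\mu_t=\mu^{\rm aug}_{\lambda t}$ for all training sets, inputs and times. Evaluating (4) at $t=0$ with one sample shows that this is equivalent to $\Theta=\lambda\Theta^{\rm GC}$.

## 4 The regular representation is necessary

This section gives lower bounds that hold for all depths, activations and learning rates.

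### 4.1 The NTK near a constant input

For $h\in G$, let $\mathrm{Fix}(h)\subseteq\mathbb R^X$ be the space of scalar signals fixed by $h$. We say that a signed measure on $\mathbb R^X$ is *$h$-balanced* if its image under the orthogonal projection onto $\mathrm{Fix}(h)$ is zero.

**Proposition 1 (Balanced labels are nearly invisible).** *Let $\nu$ be a finite signed measure on $\mathbb R^X$ with bounded support and total mass zero. Consider a non-degenerate network in which each kinked site is fixed by some $h$ for which $\nu$ is $h$-balanced. Then, as $\varepsilon\to0^+$,*

$$\iint\Theta\big((1+\varepsilon\delta)e_1,(1+\varepsilon\delta')e_1\big)\,\nu(d\delta)\,\nu(d\delta')=O(\varepsilon^{3/2}). \tag{7}$$

*Proof.* See Appendix A.

For a general measure of mass zero, the left-hand side can be of order $\varepsilon$. A perturbation of size $\varepsilon$ moves a fraction of order $\varepsilon$ of the channels across each kink. The proposition shows that this contribution cancels at every site.

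### 4.2 A task that separates the dynamics

Finite differences of point masses are balanced, which suggests a parity task.

**Theorem 2 (Slowdown).** *Let $h_1,\dots,h_r\in G\setminus\{e\}$ with $r\geq1$. There are signals $\delta_S\in\mathbb R^X$, indexed by $S\subseteq\{1,\dots,r\}$ and lying in distinct $G$-orbits, such that the training set*

$$f_S=(1+\varepsilon\delta_S)e_1,\qquad\tau(f_S)=(-1)^{|S|} \tag{8}$$

*has the following properties.*

*(a) There is $c>0$ such that $\|\mu_t^{\rm aug}-\tau\|^2\le e^{-c\varepsilon t}$ for all small $\varepsilon$ and all $t$.*

*(b) For every non-degenerate network in which each kinked site is fixed by some $h_j$, there is $C$ such that $\|\mu_t\|^2\le C\varepsilon^{3/2}t$ for all small $\varepsilon$ and all $t$.*

*Proof.* See Appendix B.

The signals do not depend on the network in (b). Taking the $h_j$ to be all elements other than $e$ gives the main lower bound.

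**Corollary 3.** *If a non-degenerate network reproduces data augmentation, it has a regular orbit of kinked sites, and hence a layer with at least $|G|$ neurons per channel. If it has no such orbit, then for every $\lambda>0$, at time $t=\varepsilon^{-5/4}$,*

$$\|\mu^{\rm aug}_{\lambda t}-\tau\|\to0\qquad\text{and}\qquad\|\mu_t\|\to0\qquad(\varepsilon\to0).$$

The reference GCNN attains the bound $|G|$. Without a regular orbit, the equivalence does not even hold approximately, uniformly in the data and the time: on this task, the network is asymptotically as far from data augmentation as an untrained one.

For $G=S_n$ acting on $n$ points, suppose that the sites are tuples of at most $k$ points. Such a site is fixed by a transposition unless $k\ge n-1$. Hence reproducing data augmentation requires tensor order $n-1$, although order one is universal. If $n\ge2k+2$, we can take $k+1$ disjoint transpositions as the $h_j$. For DeepSets of any depth, the task then has just four samples.

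For $G=C_4\ltimes\mathbb Z_q^2$, the corollary excludes CNNs with rotation-symmetric filters, as well as networks with feature maps on $G/C_2$.

### 4.3 The exponent is optimal

The bound in Theorem 2(b) is attained by the usual DeepSets architecture.

**Theorem 4.** *Let $G=S_n$ act on $n\geq 3$ points. Consider the ReLU network consisting of an elementwise hidden layer, mean pooling, a dense hidden layer and an output layer, with biases, unit variances and unit learning rates. On the training set (8), there is $c>0$ such that $\|\mu_t-\tau\|^2\le e^{-c\varepsilon^{3/2}t}$ for all small $\varepsilon$ and all $t$.*

*Proof.* See Appendix B.

### 4.4 Compact groups

The kernel recursions of [1] also cover continuous groups. Let $G$ be a nontrivial compact Lie group and $X$ a homogeneous space. Each $Y_\ell$ is now a finite union of homogeneous spaces, and the sums in (2) become integrals. The index $a$ runs over a finite measure space. Each row $B^a_y$ is a signed measure on $Y_{\ell-1}$, measurable in $a$, equivariant in $y$ and of uniformly bounded total variation.

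Let $V\subset L^2(X)$ be a finite-dimensional invariant space of continuous signals with mean zero. We assume that some signal in $V$ has trivial stabilizer. The training inputs are $(1+\varepsilon\delta)e_1$, with $\delta$ uniform in the unit ball of $V$, and $\mu^{\rm aug}_t$ is the mean of the augmented ReLU MLP.

**Theorem 5.** *There is a smooth invariant label function $\tau(\delta)$ with $\|\tau\|=1$ such that $\|\mu^{\rm aug}_t-\tau\|\to0$ whenever $\varepsilon\to0$ and $\varepsilon t\to\infty$. Every non-degenerate network without a regular orbit of kinked sites satisfies $\|\mu_t\|^2=O(\varepsilon^{3/2}t)$ on this task.*

*Proof.* See Appendix B.

For $G=\mathrm{SO}(3)$, we can take $V$ to be the spherical harmonics of degrees one and two. Sites on $S^2$ have stabilizer $\mathrm{SO}(2)$. Thus no non-degenerate spherical CNN with feature maps on $S^2$ reproduces rotation augmentation, and the lift to $\mathrm{SO}(3)$ used in [1] is necessary.

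## 5 Classification of ReLU networks

Corollary 3 produces one regular orbit. For ReLU networks, we can determine the entire architecture.

### 5.1 Every layer is regular

We call a ReLU network *positive* if all $B^a$ are entrywise nonnegative, all $\eta_a$ are positive, and every hidden site lies on a path of nonzero entries from an input site to the output. Biases are allowed. The sign condition concerns only the fixed pattern of sharing and pooling; the weights remain Gaussian.

**Theorem 6.** *Let $d\ge2$. If a positive ReLU network reproduces data augmentation, then every hidden orbit is regular.*

*Proof.* See Appendix C.

Equivariant linear maps between regular representations are group convolutions, so such a network is a GCNN. The proof shows that each hidden site contributes a seminorm to the slope of the NTK at $f_0$, and that these contributions cannot cancel.

### 5.2 All networks that reproduce an augmented MLP

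A *weight-sharing* ReLU network is a positive one without biases and with unit learning rates, in which each $B^a$ is a multiple of the indicator of one $G$-orbit of pairs of sites. This is the standard construction of equivariant layers [22]. The variance of the connection from $z$ to $y$ is $s_{yz}=\sum_a(B^a_{yz})^2$.

**Theorem 7 (Classification).** *Let $d\ge2$. A weight-sharing ReLU network reproduces the augmented ReLU MLP with $L$ hidden layers if and only if*

1. *it has $L$ hidden layers;*
2. *every hidden orbit is regular; and*
3. *for every $y\in Y_1$, the variance $s_{yx}$ is independent of $x\in X$.*

*Proof.* See Appendix C.

The third condition says that the lifting filters are global and uniform. No condition is placed on the later filters, whose supports were assumed to be $G$-invariant in [1]. Apart from this freedom, rescaling and the use of several regular orbits per layer, the network of [1] is the only solution. In particular, its $L|G|$ hidden neurons per channel are the exact minimum in this class.

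## 6 Examples

Two constructions show that neither the kink in the augmented MLP nor non-degeneracy can be dropped from Corollary 3. We call a layer *frozen* if its learning rates vanish.

**A smooth MLP admits an exponential saving.** Let $G=\mathbb Z_2^k$ act by swaps on $k$ pairs of points, with $k$ a power of two, and write $f=(f_1,\dots,f_k)$. The MLP with one hidden layer and activation $\sigma=\cos+\sin$ has NTK $(1+\langle f,f'\rangle)e^{-\|f-f'\|^2/2}$. Its group average is

$$\prod_iK_i+\sum_i\Theta_i\prod_{j\ne i}K_j, \tag{9}$$

where $K_i$ and $\Theta_i$ are the $\mathbb Z_2$-averages of $e^{-\|f_i-f_i'\|^2/2}$ and $\langle f_i,f_i'\rangle e^{-\|f_i-f_i'\|^2/2}$.

The pair $(K_i,\Theta_i)$ is produced by a two-site lifting layer on $f_i$, followed by $\sigma$ and pooling. A frozen layer turns two branches into independent preactivations $U,U'$ with unchanged kernels $(K,\Theta)$ and $(K',\Theta')$. Two sites with square activation then compute $UU'=\tfrac14((U+U')^2-(U-U')^2)$. By (3), the product has kernels $(KK',\Theta K'+K\Theta')$. A binary tree of such products and a trainable output layer give exactly (9), with fewer than $4k$ hidden sites in place of $2^k$.

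**A degenerate network needs no regular orbit.** Take the same action with $k=2$ and $d=1$. Choose orthonormal coordinates $(p_1,p_2,q_1,q_2)$ in which the $i$-th swap changes only the sign of $q_i$. In a frozen first layer, pass on $p_i$ with the identity activation, and apply ReLU to $\pm w_iq_i$. The sum of the two ReLU features has kernel $|q_i||q_i'|$.

In the second layer, use four $G$-fixed sites $s\in\{\pm1\}^2$, and share the weights with signs so that their kernel is

$$\langle p,p'\rangle+\sum_is_is_i'|q_i||q_i'|.$$

A ReLU followed by an averaging output layer gives (6) for $L=1$. No orbit is regular. The kinked sites of the first layer have zero variance at $f_0$.

## 7 Conclusion

For ReLU networks, the infinite-width equivalence between data augmentation and group convolutions has a converse. The regular representation is necessary, and among weight-sharing networks the architecture is essentially unique.

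These results concern the kernel regime and layers of the form (1)–(3), which do not include max-pooling or attention. The constant in Theorem 2(b) depends on the architecture. The theorem therefore does not exclude approximation on a bounded time interval by a sequence of different architectures.

## Appendix A. Proofs: The NTK near a constant input

We first write the kernels as inner products in Hilbert spaces,

$$K_{yy'}(f,f')=\langle u_y(f),u_{y'}(f')\rangle,\qquad\Theta_{yy'}(f,f')=\langle\psi_y(f),\psi_{y'}(f')\rangle.$$

At the input, $u_x(f)=f(x)$ and $\psi_x=0$. The recursion (2) is realized by

$$u^+_y=\beta_y\oplus\bigoplus_a\sum_zB^a_{yz}u_z,\qquad\psi^+_y=\beta'_y\oplus\bigoplus_a\sum_zB^a_{yz}\big(\sqrt{\eta_a}\,u_z\oplus\psi_z\big). \tag{10}$$

The vectors $\beta_y,\beta'_y$ depend only on the orbit of $y$ and have Gram matrices $C,C'$.

For (3), let $\xi$ be an isonormal Gaussian process on the space containing the $u_y$. Thus $\xi$ is linear, centered and satisfies $\mathbb E[\xi(u)\xi(v)]=\langle u,v\rangle$. Viewing random variables as elements of $L^2$, we set

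$$u^+_y=\sigma_y(\xi(u_y)),\qquad\psi^+_y=\sigma'_y(\xi(u_y))\otimes\psi_y. \tag{11}$$

Induction over the layers gives

$$u_{gy}(gf)=u_y(f),\qquad\psi_{gy}(gf)=\psi_y(f). \tag{12}$$

**Lemma 8.** *Let $u,v$ range over a bounded set, with $\rho=\|u-v\|$ small. If $\sigma$ has a kink, assume that $\|u\|$ is bounded away from zero. Then, uniformly and in $L^2$,*

*(i) $\sigma(\xi(v))-\sigma(\xi(u))=O(\rho)$;*

*(ii) $\sigma'(\xi(v))-\sigma'(\xi(u))=O(\rho^{1/2})$, which improves to $O(\rho)$ if there is no kink;*

*(iii) $\sigma(\xi(v))-\sigma(\xi(u))-\sigma'(\xi(u))\,\xi(v-u)=O(\rho^{3/2})$.*

*Proof.* Write $\sigma$ as a $C^1$ function $\sigma_0$ plus a finite linear combination of shifted ReLUs. The derivative $\sigma_0'$ is locally Lipschitz with a polynomially bounded constant. Taylor's theorem and the Cauchy–Schwarz inequality give the three bounds for $\sigma_0$, with exponents $1$, $1$ and $2$.

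For $\mathrm{ReLU}(\cdot-b)$, the bound (i) is immediate. Put $U=\xi(u)$ and $Z=\xi(v-u)$. The differences in (ii) and (iii) vanish outside the event $E=\{|U-b|\le|Z|\}$. On $E$, they are bounded by $1$ and $|Z|$, respectively.

Write $Z=\alpha U+Z'$ with $Z'$ independent of $U$. Then $|\alpha|\le\rho/\|u\|\le\frac12$ and $\operatorname{Var}Z'\le\rho^2$. On $E$ we have $|Z|\le\frac12|Z|+|\alpha b|+|Z'|$, and hence

$$|U-b|\le|Z|\le R:=2(|\alpha b|+|Z'|).$$

The variable $R$ is independent of $U$, and $U$ has bounded density. Therefore $\mathbb E[|Z|^k\mathbb 1_E]=O(\mathbb E R^{k+1})=O(\rho^{k+1})$. The cases $k=0$ and $k=2$ give (ii) and (iii). ∎

**Lemma 9.** *In a non-degenerate network, at every site, both before and after the activation, there is a linear map $D_y$ such that*

$$u_y(f_0+\varepsilon\delta)=u_y(f_0)+\varepsilon D_y\delta+O(\varepsilon^{3/2}),\qquad\psi_y(f_0+\varepsilon\delta)=\psi_y(f_0)+O(\varepsilon^{1/2}),$$

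*uniformly for bounded $\delta:X\to\mathbb R^d$. If $hy=y$, then $D_yh=D_y$.*

*Proof.* The expansions hold at the input and are preserved by the bounded affine maps (10).

At an activation, Lemma 8(i) lets us replace $u_y$ by $u_y(f_0)+\varepsilon D_y\delta$ with error $O(\varepsilon^{3/2})$. Lemma 8(iii) then gives the first expansion, with

$$D^+_y\delta=\sigma'_y(\xi(u_y(f_0)))\,\xi(D_y\delta). \tag{13}$$

By Lemma 8(ii) and induction, both factors of $\psi_y^+$ change by $O(\varepsilon^{1/2})$. This gives the second expansion. The last claim follows from (12), since $hf_0=f_0$. ∎

**Proof of Proposition 1.** Evaluate all features at $(1+\varepsilon\delta)e_1$. We prove by induction over the layers that

$$\Big\|\int\psi_y\,d\nu\Big\|=O(\varepsilon^{3/4}). \tag{14}$$

At the output, the square of the left-hand side is the integral in (7).

At the input, $\psi_x=0$. Since $\nu$ has mass zero, constants integrate to zero, and Lemma 9 gives $\int u_z\,d\nu=O(\varepsilon)$. Hence linear layers preserve (14).

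At an activation, put $s=\sigma_y'(\xi(u_y))$ and $\psi=\psi_y$. Let $s_0,\psi_0$ be their values at $f_0$. Then

$$\int s\otimes\psi\,d\nu=s_0\otimes\int\psi\,d\nu+\Big(\int s\,d\nu\Big)\otimes\psi_0+\int(s-s_0)\otimes(\psi-\psi_0)\,d\nu.$$

The first term is $O(\varepsilon^{3/4})$ by induction. The last is $O(\varepsilon)$, because each factor is $O(\varepsilon^{1/2})$. It remains to bound $\int s\,d\nu$.

If $y$ is not kinked, this integral is $O(\varepsilon)$ by Lemma 8(ii). If $y$ is kinked, Lemmas 8(ii) and 9 give

$$s=\sigma'_y\big(\xi(u_y(f_0)+\varepsilon D_y(\delta e_1))\big)+O(\varepsilon^{3/4}).$$

Choose $h$ that fixes $y$ and for which $\nu$ is $h$-balanced. The map $\delta\mapsto D_y(\delta e_1)$ vanishes on the range of $1-h$, which is $\mathrm{Fix}(h)^\perp$. The main term therefore depends only on the projection of $\delta$ onto $\mathrm{Fix}(h)$, and it integrates to zero. This proves (14). ∎

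## Appendix B. Proofs: Separation of the training dynamics

We use Schur's inequality for the entrywise product of positive semidefinite matrices,

$$\lambda_{\min}(M\circ M')\ge\lambda_{\min}(M)\min_iM'_{ii}. \tag{15}$$

For ReLU and preactivation features at angle $\theta$, we have

$$\dot K=\frac{\pi-\theta}{2\pi}=\frac14+\frac{\arcsin(\cos\theta)}{2\pi}. \tag{16}$$

**Lemma 10.** *If $m\ge2$ nonzero vectors have pairwise angles in $[\theta,\pi/2]$ with $\theta>0$, their matrix (16) satisfies $\lambda_{\min}(\dot K)\ge c_m\theta$, where $c_m>0$ depends only on $m$.*

*Proof.* Let $M$ be the matrix of cosines. We have $\arcsin s=\sum_ka_ks^{2k+1}$ with $a_k\ge c(k+1)^{-3/2}$, and every entrywise power of $M$ is positive semidefinite.

For $k\ge k_0=\lceil\theta^{-2}\log(2m)\rceil$, the off-diagonal entries of the power of order $2k+1$ are at most $e^{-k\theta^2}\le1/(2m)$. By Gershgorin's theorem, its least eigenvalue is at least $\frac12$. Hence $\lambda_{\min}(\dot K)\ge\frac1{4\pi}\sum_{k\ge k_0}a_k\ge c_m\theta$. ∎

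**Proof of Theorem 2.** For $\varphi_0,\dots,\varphi_r\in\mathbb R^X$, define

$$\delta_S=\varphi_0+\sum_{j\in S}(\varphi_j-h_j\varphi_j),\qquad p_{S,g}=(\delta_S(gx))_{x\in P}.$$

We choose the $\varphi_j$ so that the patches $p_{S,g}$ are pairwise distinct modulo constant vectors. Each difference of two patches is linear in $(\varphi_0,\dots,\varphi_r)$. A real vector space is not a finite union of proper subspaces, so it suffices to make each difference nonconstant separately.

- If $g\ne g'$, there is $x\in P$ with $gx\ne g'x$. Let $\varphi_0$ be the indicator of $gx$, and set the other $\varphi_j$ to zero.
- If $g=g'$, we may assume that there is $j\in S\setminus S'$. Since $g^{-1}h_jg\ne e$, some $x\in P$ satisfies $h_jgx\ne gx$. Let $\varphi_j$ be the indicator of $gx$, and set the others to zero.

In both cases, $p_{S,g}-p_{S',g'}$ equals $1$ at $x$ and is at most $0$ elsewhere. It is nonconstant because $|P|\ge2$. The required choice therefore exists, and it places the $\delta_S$ in distinct orbits.

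For (a), we follow the matrix $\Theta_{gg'}(f_S,f_{S'})$, indexed by pairs $(S,g)$, through the reference GCNN. The lifted features are $|P|^{-1/2}(1+\varepsilon p_{S,g})$. Their norms tend to one, and their pairwise angles lie between two positive multiples of $\varepsilon$. By Lemma 10 and (15), the least eigenvalue after the first ReLU is at least $c\varepsilon$.

A group convolution averages copies of this matrix conjugated by permutations, and adds a positive semidefinite matrix. It therefore preserves the bound. A further ReLU loses at most a factor $2$ by (15), since $\dot K$ has diagonal $\frac12$. The final average loses at most a factor $|G|$. Thus $\lambda_{\min}(T)\ge c'\varepsilon$, and (5) gives (a).

For (b), let $\nu$ assign mass $2^{-r}(-1)^{|S|}$ to $\delta_S$. Adding $j$ to $S$ reverses the sign and leaves the projection of $\delta_S$ onto $\mathrm{Fix}(h_j)$ unchanged. Hence $\nu$ has mass zero and is $h_j$-balanced for every $j$. Proposition 1 gives $\langle\tau,T\tau\rangle=O(\varepsilon^{3/2})$, and (5) gives (b). ∎

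**Proof of Theorem 4.** The preactivation feature of the dense hidden layer at $f_S$ is $1\oplus F_S$, where

$$F_S(w,b)=\frac1n\sum_x\mathrm{ReLU}\big(w+b+\varepsilon w\delta_S(x)\big).$$

Here $w,b$ are independent with standard Gaussian density $\gamma$. For $S\ne S'$, put

$$R(w,s)=\frac1n\sum_x\big[\mathrm{ReLU}(s+w\delta_S(x))-\mathrm{ReLU}(s+w\delta_{S'}(x))\big].$$

The substitution $b=\varepsilon s-w$ yields

$$\|F_S-F_{S'}\|^2=\varepsilon^3\iint R(w,s)^2\,\gamma(w)\,\gamma(\varepsilon s-w)\,ds\,dw.$$

The signals $\delta_S,\delta_{S'}$ have different multisets of values. For $w\ne0$, the distribution $\partial_s^2R$ is thus a difference of two distinct empirical measures. So the continuous function $R$ is not identically zero, and Fatou's lemma gives $\|F_S-F_{S'}\|\ge c\varepsilon^{3/2}$ for small $\varepsilon$.

The $F_S$ are bounded and converge to a common limit. The angles between the vectors $1\oplus F_S$ therefore lie in $[c'\varepsilon^{3/2},\pi/2]$. The NTK of this preactivation has diagonal at least one, because of the bias. Lemma 10 and (15) give $\lambda_{\min}(T)\ge c''\varepsilon^{3/2}$, and (5) concludes the proof. ∎

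For the remaining results, we recall the behavior of the MLP kernel at small angles $\theta$. A ReLU halves squared norms and changes the angle by $o(\theta)$. After dividing by $2^{-\ell}\|f\|\|f'\|$, the NTK with $\ell$ hidden layers thus satisfies

$$\vartheta_0=1+o(\theta),\qquad\vartheta_\ell=1+(1-\theta/\pi)\vartheta_{\ell-1}+o(\theta).$$

Solving this recursion gives

$$\Theta^{\rm FC}(f,f')=\frac{L+1}{2^L}\,\|f\|\|f'\|\Big(1-\frac{L}{2\pi}\theta+o(\theta)\Big), \tag{17}$$

where the norms refer to the uniform probability measure on $X$.

**Proof of Theorem 5.** We first construct the labels. Let $Z\subset V$ be the cone of signals with nontrivial stabilizer. The action on $V$ is faithful, and compact linear groups are real algebraic, so $Z$ is semialgebraic. By the principal orbit theorem, $Z$ has empty interior. It therefore lies in the zero set of a nonzero polynomial $q$, which we can take to be homogeneous because $Z$ is a cone.

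The polynomial $p(\omega)=\int_Gq(g\omega)^2\,dg$ is nonzero, homogeneous and invariant, and it vanishes on $Z$. Let $\chi\neq0$ be a smooth radial function supported in the unit ball. Define $\tau$ to be $p(\partial)\chi$, normalized to $\|\tau\|=1$. Its Fourier transform is a nonzero multiple of $p\hat\chi$, which vanishes on $\mathrm{Fix}(h)\subseteq Z$ for every $h\ne e$. Hence $\tau(\delta)\,d\delta$ has mass zero and is $h$-balanced for every $h\neq e$.

Appendix A applies with $V$ in place of $\mathbb R^X$ and with integrals in (10). Indeed, the features are continuous in the input near $f_0$, and hence in the site by (12). The constants of Lemma 8 are uniform along each of the finitely many orbits. Minkowski's inequality and the bound on total variation carry uniform estimates through the linear layers. Proposition 1 and (5) therefore give $\|\mu_t\|^2=O(\varepsilon^{3/2}t)$.

We now turn to the MLP. The training distribution and labels are invariant, so augmentation leaves them unchanged. The inputs have norm $1+O(\varepsilon^2)$ and angles $\varepsilon\|\delta-\delta'\|+O(\varepsilon^2)$. By (17), the kernel of $T$ is

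$$A-\varepsilon A'\|\delta-\delta'\|+o(\varepsilon),\qquad A,A'>0,$$

uniformly on the ball.

Let $E$ be the integral operator with kernel $-\|\delta-\delta'\|$. The representation $\|\delta\|=c\int(1-\cos\langle\omega,\delta\rangle)\|\omega\|^{-\dim V-1}d\omega$ shows that $\langle\alpha,E\alpha\rangle>0$ for every nonzero $\alpha$ of mean zero. The compression of $E$ to the functions of mean zero is thus self-adjoint and injective, so it has dense range. Given $\zeta>0$, we can therefore choose $\alpha$ of mean zero and a constant $b$ with $\|E\alpha+b-\tau\|\le\zeta$.

Put $\alpha_\varepsilon=\alpha/(\varepsilon A')+b/A$. Then $T\alpha_\varepsilon=E\alpha+b+o(1)$ and $\langle\alpha_\varepsilon,T\alpha_\varepsilon\rangle=O(1/\varepsilon)$. Using $s^2e^{-2ts}\le s/t$, we obtain

$$\|\mu^{\rm aug}_t-\tau\|=\|e^{-tT}\tau\|\le\zeta+o(1)+\|e^{-tT}T\alpha_\varepsilon\|\le\zeta+o(1)+O\big((\varepsilon t)^{-1/2}\big).$$

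Since $\zeta$ was arbitrary, the claim follows. ∎

## Appendix C. Proofs: Classification of ReLU networks

**Lemma 11.** *Let $q_1,\dots,q_m$ be nonzero, pairwise non-proportional, positive semidefinite quadratic forms on a real vector space. Then the functions $\sqrt{q_j}$ are linearly independent.*

*Proof.* Choose $v$ with $q_j(v)>0$ for all $j$, and normalize so that $q_j(v)=1$. The forms are distinct, so we can choose $w$ at which their values are distinct. Then $\sqrt{q_j(w+tv)}=|t-\zeta_j|$ for real $t$, with distinct points $\zeta_j$ in the closed upper half-plane.

Consider a nontrivial linear relation, and discard the terms with zero coefficient. A real $\zeta_j$ would give a corner that no other term has. Hence all $\zeta_j$ are non-real, and the relation extends holomorphically to the strip $|\operatorname{Im}t|<\min_j\operatorname{Im}\zeta_j$. As $t$ approaches a point $\zeta_j$ on the boundary of this strip, the derivative of the $j$-th term diverges while the others stay bounded. This is a contradiction. ∎

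**Proof of Theorem 6.** In a positive network, induction shows that all entries $K_{yy'}(f_0,f_0)$ and $\Theta_{yy'}(f_0,f_0)$ are nonnegative, and that the diagonal entries at hidden sites are positive. In particular, the network is non-degenerate.

For $\varphi\in\mathbb R^X$, put $f_\varepsilon=f_0+\varepsilon\varphi e_2$, and abbreviate $D_y(\varphi e_2)$ by $D_y\varphi$. The kernels depend on the inputs only through inner products, so $K_{yy'}(f_\varepsilon,f_0)$ is even in $\varepsilon$. Lemma 9 then gives

$$\langle D_y\varphi,u_{y'}(f_0)\rangle=0 \tag{18}$$

for all sites $y,y'$ of the same layer. Consequently, $K_{yy'}(f_\varepsilon,f_0)$ and $K_{yy}(f_\varepsilon,f_\varepsilon)$ differ from their values at $\varepsilon=0$ by $O(\varepsilon^{3/2})$.

For each hidden site $y$, define the seminorm $N_y(\varphi)=\|D_y\varphi\|$, taken before the activation. We first show that $N_y\ne0$. Consider the matrix $A_{yy'}=\langle D_y\varphi,D_{y'}\varphi\rangle$. By (10), (13) and the Gaussian independence implied by (18), linear layers and ReLUs transform it by

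$$A\mapsto\sum_aB^aAB^{a\top}\qquad\text{and}\qquad A\mapsto\dot K(f_0,f_0)\circ A. \tag{19}$$

For $\varphi\equiv1$, all entries at the input equal one. They remain nonnegative, and the diagonal remains positive. Hence $N_y\ne0$.

Next, we expand $\dot K_{yy'}(f_\varepsilon,f_0)$ for $\varepsilon>0$ using (16). The angle between $u_y(f_0)$ and $u_{y'}(f_0)$ lies in $[0,\pi/2]$. If it is positive, its cosine changes by $O(\varepsilon^{3/2})$, and so does $\dot K_{yy'}$. If it is zero, Lemma 9 and (18) give

$$\dot K_{yy'}(f_\varepsilon,f_0)=\frac12-\frac{\varepsilon N_y(\varphi)}{2\pi\|u_y(f_0)\|}+O(\varepsilon^{3/2}). \tag{20}$$

Insert these expansions into (2) and (3). By induction, the first-order term of each $\Theta_{yy'}(f_\varepsilon,f_0)$ is $-\varepsilon$ times a combination of the seminorms $N_z(\varphi)$, with nonnegative coefficients independent of $\varphi$.

The case $y'=y$ of (20) gives $N_y$ a positive coefficient in $\Theta^+_{yy}$. This coefficient stays positive in the diagonal entries along a path from $y$ to the output. Therefore

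$$\Theta(f_\varepsilon,f_0)=\Theta(f_0,f_0)-\varepsilon\sum_{y\text{ hidden}}c_yN_y(\varphi)+O(\varepsilon^{3/2}),\qquad c_y>0. \tag{21}$$

The reference GCNN is positive, so it also has an expansion (21). Each of its matrices $B^a$ leading to a hidden layer has one nonzero entry per row. By (19), its squared seminorms have the form $\sum_xw_x\varphi(x)^2$, with weights $w_x\ge0$ that are positive on some translate $gP$. If $P=X$, the weights are constant.

Now suppose that $\Theta=\lambda\Theta^{\rm GC}$. Equate the two first-order terms and collect proportional seminorms. By Lemma 11 and the positivity of the $c_y$, each $N_y$ is proportional to a seminorm of the reference GCNN.

Let $h$ fix $y$. Lemma 9 gives $N_y(\varphi-h\varphi)=0$ for all $\varphi$. Thus $\varphi-h\varphi$ vanishes on a fixed translate $gP$ for all $\varphi$. This means that $h$ fixes $gP$ pointwise, so $h=e$. ∎

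**Proof of Theorem 7.** We first compute the NTK of a network with $L'$ hidden layers that satisfies conditions 2 and 3. We claim that every hidden site $y$ has a constant $\lambda_y>0$ with

$$\begin{aligned}K_{gy,g'y}(f,f')&=\lambda_yK^{\rm FC}(g^{-1}f,g'^{-1}f'),\\ \Theta_{gy,g'y}(f,f')&=\lambda_y\Theta^{\rm FC}(g^{-1}f,g'^{-1}f'),\end{aligned}\tag{22}$$

where the MLP kernels are taken at the corresponding layer.

Since $y$ has trivial stabilizer, an orbit of pairs contains at most one pair of the form $(y,z)$. Row $y$ of each $B^a$ therefore has at most one nonzero entry, and (2) becomes

$$K^+_{gy,g'y}=\sum_zs_{yz}K_{gz,g'z},\qquad\Theta^+_{gy,g'y}=\sum_zs_{yz}(K+\Theta)_{gz,g'z}.$$

In the first layer, condition 3 gives (22). A later linear layer preserves (22), with $\lambda_y=\sum_zs_{yz}\lambda_z$. A ReLU preserves it by positive homogeneity.

In the output layer, each $B^a$ is a multiple of the indicator of one regular orbit, so (22) is summed over $g$ and $g'$. The MLP kernels are invariant when both inputs are transformed by the same group element. Hence $\Theta$ is a positive multiple of the average (6) for the MLP with $L'$ hidden layers. Taking $L'=L$ proves sufficiency.

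Conversely, suppose that the network reproduces the augmented MLP. Theorem 6 gives condition 2. For $y\in Y_1$, we then have $N_y(\varphi)^2=\sum_xs_{yx}\varphi(x)^2$. By the proof of Theorem 6 with $P=X$, this form is proportional to $\sum_x\varphi(x)^2$, which is condition 3.

The first part of the proof now shows that the averaged MLP kernels of depths $L'$ and $L$ are proportional. Setting $f'=f_0$ removes the average. For $f$ of unit norm at angle $\theta$ to $f_0$, equation (17) gives

$$1-\frac{L'}{2\pi}\theta+o(\theta)=\frac{\Theta(f,f_0)}{\Theta(f_0,f_0)}=1-\frac{L}{2\pi}\theta+o(\theta).$$

Hence $L'=L$, which is condition 1. ∎
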